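# Perfect Sampling by Adsorption: Growing Hard-sphere Models One Sphere at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spheres that arrive at random and stay whenever they fit do not follow the equilibrium hard-sphere law. We ask whether refusing some of the spheres that fit can keep the packing exactly in equilibrium at every stage, with no sphere ever moved or removed. For every repulsive pairwise interaction with excluded volume $v$, we give an explicit rule that does so for all intensities $\lambda\le 1/v$. In particular, these Gibbs distributions increase stochastically on that range. The constant $1$ cannot be raised, even for hard spheres with random radii in a fixed dimension. For a fixed number $n$ of points, the best condition valid for all repulsive interactions is $nv\le 1/2$, asymptotically as $v\to0$. For unit rods on the line we determine the stochastic order completely: the gas at pressure $p$ is dominated by the gas at pressure $q>p$ if and only if $pe^{-p}\le qe^{-q}$. On long circles, rods can be grown in equilibrium up to coverage $1/2$, asymptotically, and no further. For small identical spheres on a torus, growth must end by coverage $0.303$ in dimension two and $0.183$ in dimension three.

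## 1 Introduction

The simplest way to build a random packing is to place spheres one after another, each uniformly over the room left by its predecessors. This is random sequential adsorption (RSA). Moka, Juneja and Mandjes [11] use it as an importance sampling measure for the hard-sphere model. They obtain a perfect sample by accepting the finished packing with probability proportional to $\prod_i(1-B_i)$, where $B_i$ is the volume blocked for the $i$th sphere. A rejection discards the whole packing.

We ask whether the correction can be made as the spheres arrive. *Is there an adsorption rule under which no placement is ever undone and every intermediate packing is a perfect sample? If so, up to what density?* The condition on intermediate packings is essential, since any single target can be generated from its successive conditional distributions. Such a rule makes the equilibrium packings nested, so it can exist only if the hard-sphere distributions increase stochastically.

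**Literature Review:** Widom [15] showed that RSA departs from equilibrium as soon as there are three spheres; see [13] for a survey that includes configuration-dependent adsorption rates. The standard sufficient condition for ordering two Gibbs processes compares their conditional intensities on all pairs of nested configurations [5]. For hard spheres it fails at every pair of positive intensities, because the larger configuration blocks more space. Examples of non-monotone behaviour in hard-core models on graphs appear in [2]. We know of no earlier result that orders hard-sphere distributions at different positive intensities in large volumes. The closest question we know is that of Luczak and Winkler [10], who grow uniform random subtrees one vertex at a time.

Efficient perfect samplers for a single intensity are given in [4, 7, 1], and spatial and temporal mixing are known well beyond $\lambda v=1$ [6]. These results do not give nested samples.

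Our proofs borrow four ideas. Moving a family of measures along the gradient of a solution of a Poisson equation goes back to Moser [12]. The contraction of the birth-and-death process for $\lambda v<1$, and its commutation with difference operators, are familiar from work on spectral gaps and correlations [9, 17, 16]. We also use the clan of ancestors of [4], and a coupling for a fixed number of spheres in the style of [8].

**Our Contributions:**

- For every repulsive pairwise interaction we construct an adsorption rule that is exact for all $\lambda\le1/v$ (Theorem 1). It admits a point when a certain chain of replacements has even length. For hard spheres with $\lambda v<1$, the whole trajectory requires at most $\lambda/(1-\lambda v)$ generated spheres in expectation.

- The constant $1$ is optimal for spheres with random radii in each dimension. For the hard-core model on graphs of maximum degree $\Delta$, the optimal bound on the fugacity is $1/(\Delta-1)$.

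- For a fixed number of points, which is the setting of the sequential scheme in [11], growth is possible when $nv\le1/2-\varepsilon$ and $v$ is small in terms of $\varepsilon$. No constant above $1/2$ works for all repulsive interactions (Theorem 2).

- For identical spheres, a sparse packing with no room left obstructs growth. For rods this obstruction gives the exact answer (Theorems 3 and 4). For discs, growth ends strictly before the density of the hexagonal covering.

**Organization:** Section 2 sets up the model. Section 3 presents the general rule, and Section 4 treats a fixed number of points. Section 5 studies identical spheres and rods. Section 6 concludes. The proofs are in Appendix A.

## 2 Repulsive Point Processes

**Notation:** $(G,\nu)$ is a standard Borel probability space. A configuration $X$ is a finite multiset in $G$, of size $|X|$. We write $X\pm x$ for adding or deleting a point, and $D_xF(X)=F(X+x)-F(X)$. Densities are taken with respect to $\sum_n\nu^{n}/n!$. We write $\mu\preceq\mu'$ if there is a coupling of $X\sim\mu$ and $X'\sim\mu'$ with $X\subseteq X'$.

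**Gibbs Distributions:** A repulsive interaction is a symmetric measurable function $g:G\times G\to[0,1]$. Put

$$
\psi(X)=\prod_{i<j}\bigl(1-g(x_i,x_j)\bigr),\qquad \ell(X,x)=\prod_{y\in X}\bigl(1-g(x,y)\bigr),\qquad v=\sup_x\int g(x,y)\,\nu(dy),
$$

and assume $v>0$. Note that $\psi(X+x)=\psi(X)\ell(X,x)$. The distribution $\mu_\lambda$ has density $\lambda^{|X|}\psi(X)/Z(\lambda)$. Its mean size is

$$
m(\lambda)=\frac{\lambda Z'(\lambda)}{Z(\lambda)}=\lambda\,\mathbb E_{\mu_\lambda}\int\ell(X,x)\,\nu(dx).
$$

The last integral lies between $1-v|X|$ and $1$, so

$$
\frac{\lambda}{1+\lambda v}\le m(\lambda)\le\lambda. \tag{1}
$$

**Hard-sphere Models:** Here $\nu$ is the law of a sphere with a uniform centre in $[0,1]^d$ and an independent radius $R\le r$. The cube may be Euclidean or a torus, and $g$ is the indicator of overlap. If $\gamma$ is the volume of the unit ball, then $v\le\gamma\,\mathbb E(r+R)^d$.

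### 2.1 Spatial Birth-and-death Processes

For a configuration $U$, the birth-and-death process *with $U$ pinned* has generator

$$
\mathcal L^UF(X)=\sum_{y\in X}\bigl[F(X-y)-F(X)\bigr]+\lambda\int\ell(X+U,y)\,D_yF(X)\,\nu(dy).
$$

The points of $U$ block births but never die, and are not part of the state. The process is defined on all configurations and does not explode. We write $\mathcal L$ when $U$ is empty; that process is reversible for $\mu_\lambda$.

### 2.2 Admission Rules

Start from the empty configuration. Points with law $\nu$ arrive independently at the times of a unit-rate Poisson process, and we denote time by $\lambda$. An *admission rule* is a measurable function $a_\lambda(X,x)\in[0,1]$. A point $x$ that arrives at time $\lambda$ and finds the state $X$ is kept for ever with probability $\ell(X,x)a_\lambda(X,x)$, and is otherwise lost. For hard spheres, $a\equiv1$ is RSA.

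The rule is *perfect on $[0,\Lambda]$* if the state at each time $\lambda\le\Lambda$ has law $\mu_\lambda$. This implies $\mu_\lambda\preceq\mu_{\lambda'}$ for $\lambda\le\lambda'\le\Lambda$.

**Lemma 1.** *An admission rule is perfect on $[0,\Lambda]$ if, for all $0<\lambda<\Lambda$ and all $X$ with $\psi(X)>0$,*

$$
\sum_{x\in X}a_\lambda(X-x,x)-\lambda\int\ell(X,x)\,a_\lambda(X,x)\,\nu(dx)=|X|-m(\lambda). \tag{2}
$$

The difficulty is to find a solution of (2) that is non-negative.

## 3 Parity Algorithm

For $\lambda<1/v$, let $a_\lambda(X,x)$ be the probability that Algorithm 1 admits $x$. The algorithm works on copies of $X$ and $x$, so the actual packing is not disturbed.

> **Algorithm 1** Parity Rule
>
> 1. Set $J=0$.
> 2. Run the birth-and-death process with $x$ pinned, from $X$, for an exponential time of mean one. Call the result $X$.
> 3. Draw $y$ from the sub-probability measure $\lambda g(x,y)\nu(dy)$. If no point is drawn, go to Step 5.
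> 4. With probability $\ell(X,y)$, set $x\leftarrow y$ and $J\leftarrow J+1$, and return to Step 2.
> 5. Admit the original point if and only if $J$ is even.

**Theorem 1.** *For every repulsive interaction, the parity rule is perfect on $[0,1/v]$. In particular, $\mu_\lambda\preceq\mu_{\lambda'}$ whenever $\lambda\le\lambda'\le1/v$.*

The next result shows that this range cannot be extended in general, and gives the exact analogue for graphs.

**Proposition 1.**

*(a) For every $d\ge1$ and $c>1$, there is a torus hard-sphere model with two possible radii for which $\mu_\lambda\not\preceq\mu_{\lambda'}$ for some $\lambda<\lambda'<c/v$.*

*(b) On every finite graph of maximum degree at most $\Delta\ge2$, the hard-core distribution increases stochastically with the fugacity on $[0,1/(\Delta-1)]$. On the star $K_{1,\Delta}$ this fails on every longer interval $[0,\Lambda]$.*

### 3.1 Expected Cost

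As in the experiments of [11], we measure cost by the number of spheres generated. A draw from $\nu$ counts as one sphere, as does a draw from $\nu$ conditioned to overlap a given sphere.

**Proposition 2.** *For a hard-sphere model with $\lambda v<1$, the parity rule can be run up to time $\lambda$ with at most $\lambda/(1-\lambda v)$ generated spheres in expectation.*

**Remark 1** (Shrinking radii). Take radii $R/\lambda^\eta$ as in [11], where $\lambda$ is the final intensity. If $\eta d>1$, then $\lambda v\to0$ and the cost is at most $(1+o(1))\lambda$. This buys a perfect sample at every intensity up to $\lambda$ for those radii. Exactness holds at prescribed intensities; we do not claim it for a run stopped after a prescribed amount of computation.

## 4 Fixed Number of Points

Let $\mu^{(n)}$ be the law of $n$ points with density proportional to $\psi$. The relation $\mu^{(n)}\preceq\mu^{(n+1)}$ says that one point can be added to a perfect sample so that the result is again a perfect sample. If it holds for all $n<N$, there is a sequential placement scheme whose likelihood ratio against equilibrium is constant after each of its first $N$ steps.

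**Theorem 2.**

*(a) For every repulsive interaction, $\mu^{(n)}\preceq\mu^{(n+1)}$ if $nv\le1/3$.*

*(b) For each $\varepsilon\in(0,1/2)$ there is $v_0>0$ such that, for every repulsive interaction with $v\le v_0$, we have $\mu^{(n)}\preceq\mu^{(n+1)}$ whenever $nv\le1/2-\varepsilon$.*

*(c) For each $c>1/2$ there are $\{0,1\}$-valued interactions with arbitrarily small $v$ for which $\mu^{(n)}\not\preceq\mu^{(n+1)}$ for some $n\le c/v$.*

**Remark 2** (Independent sets). Let $\nu$ be uniform on the $M$ vertices of a graph of maximum degree $\Delta$, and let $g$ indicate equality or adjacency. Then $v=(\Delta+1)/M$. In this case, parts (a) and (b) give the normalized matching property between the independent sets of sizes $n$ and $n+1$.

## 5 Hard-sphere Model with Fixed Radius

### 5.1 Limits to Growth

Consider spheres of radius $r<1/4$ on the unit torus, and call $\gamma r^dm(\lambda)$ the *coverage*. By (1), Theorem 1 reaches a coverage of at least $2^{-d-1}$. For an upper bound, let $A(S)=\int\ell(S,x)\,\nu(dx)$ be the room left by a packing $S$, and put

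$$
\phi_1=\frac12,\qquad \phi_2=\frac{\pi}{6\sqrt3}=0.3022\ldots,\qquad \phi_3=\frac{5\sqrt5\,\pi}{192}=0.1829\ldots
$$

**Proposition 3.** *Suppose that $\mu_\lambda\preceq\mu_{\lambda'}$ with $0<\lambda<\lambda'$. Then every set $S$ of centres at mutual distances greater than $2r$ satisfies*

$$
m(\lambda)\le|S|+\lambda'A(S). \tag{3}
$$

*For $d\le3$, the coverage at $\lambda$ is therefore at most $\phi_d+O(r)$. Moreover, there is $\varepsilon_0>0$ such that, for $d=2$ and small $r$, if $\mu_\lambda$ increases stochastically on $[0,\Lambda]$, then the coverage at $\Lambda$ is at most $\phi_2-\varepsilon_0$.*

### 5.2 Hard Rods

Rescale so that rods have length one. On the line, the equilibrium state at pressure $p>0$ is the stationary renewal process $\mathsf T_p$ with spacing density

$$
f_p(t)=pe^{-p(t-1)},\qquad t\ge1.
$$

Its activity (Poisson intensity per unit length) is $z=pe^p$, and its coverage is $p/(1+p)$; see [14].

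**Theorem 3.** *Let $p\ne q$. Then $\mathsf T_p\preceq\mathsf T_q$ if and only if*

$$
p<q\qquad\text{and}\qquad pe^{-p}\le qe^{-q}.
$$

*Thus the hard-rod gas increases stochastically for $z\le e$, that is, up to coverage $1/2$. No two distinct states with $z\ge e$ are comparable.*

On a circle of length $L>2$, put $\lambda=zL$ and $\rho_L=m(zL)/L$. Define $u$ on successive unit intervals by

$$
u(t)=1-\rho_L(1+t)+z\int_0^{(t-1)^+}u(s)\,ds,\qquad t\ge0. \tag{4}
$$

The *gap rule* admits a rod that fits with probability $u(t)$, where $t$ is the empty length that would lie immediately to its left. For the first rod, $t=L-1$.

**Theorem 4.** *If $z_0<e$ and $L$ is large in terms of $z_0$, the gap rule takes values in $[0,1]$ and is perfect on $[0,z_0L]$. If $z>e$ and $L$ is large in terms of $z$, then $\mu_{zL}\not\preceq\mu_{z'L}$ for every $z'>z$.*

**Remark 3** (Nature of the threshold). The pressure of the hard-rod gas is analytic for all $z>0$, and RSA of rods jams only at coverage about $0.748$. Neither a phase transition nor typical jamming explains the value $1/2$. It comes from rare stretches of rods whose gaps are just too short to be filled.

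## 6 Conclusion

Irreversible adsorption can follow the equilibrium law exactly, provided some arrivals that fit are refused. We found the optimal general range for this, both in the intensity and, asymptotically, in the number of points, and we solved the case of hard rods. The threshold for identical spheres in dimension $d\ge2$ remains open. For small spheres on the torus, our bounds place its coverage between $1/8$ and $\phi_2-\varepsilon_0$ when $d=2$, and between $1/16$ and $\phi_3+o(1)$ when $d=3$. We have not given an efficient implementation of the rules behind Theorem 2.

## Appendix A Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The density $\pi_\lambda$ of the adsorbed configuration starts from $\pi_0(X)=I(X=\emptyset)$ and solves the forward equation

$$
\partial_\lambda \pi_\lambda(X)=\sum_{x\in X}\pi_\lambda(X-x)\,\ell(X-x,x)\,a_\lambda(X-x,x)-\pi_\lambda(X)\int\ell(X,x)\,a_\lambda(X,x)\,\nu(dx).
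$$

By induction on $|X|$, the solution is unique. Substitute $\pi_\lambda(X)=\lambda^{|X|}\psi(X)/Z(\lambda)$. The left side becomes $\pi_\lambda(X)(|X|-m(\lambda))/\lambda$. The right side becomes $\pi_\lambda(X)/\lambda$ times the left side of (2). So this is the solution for $\lambda<\Lambda$, and by continuity also at $\Lambda$. ∎

For a list $U=(x_1,\dots,x_k)$, write $D_U=D_{x_1}\cdots D_{x_k}$. Subsets of $U$ are taken by index.

**Lemma 2.** *Let $\theta=\lambda v<1$. There is a function $F$ such that $D_xF(X)$ is bounded and $\mathcal LF(X)=m(\lambda)-|X|$. For every list $U$ of $k\ge1$ points,*

$$
(k-\mathcal L^U)D_UF(X)=I(k=1)+\lambda\sum_{\emptyset\ne W\subseteq U}(-1)^{|W|}\int\ell\bigl(X+(U\setminus W),y\bigr)\prod_{x\in W}g(x,y)\;D_{U\setminus W}D_yF(X)\,\nu(dy). \tag{5}
$$

*Proof.* Couple two copies of the unpinned process so that common points die together and births agree as often as possible. Suppose their symmetric difference has size $j$. This size decreases at rate at least $j$, and increases at rate at most $\lambda\int|\ell(X,y)-\ell(X',y)|\,\nu(dy)\le\theta j$. Its expectation therefore decays at least as fast as $e^{-(1-\theta)t}$.

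Let $N_t(X)$ be the mean size at time $t$ when the process starts from $X$. The coupling gives

$$
|D_xN_t|\le e^{-(1-\theta)t},\qquad |N_t(X)-m(\lambda)|\le e^{-(1-\theta)t}\bigl(|X|+m(\lambda)\bigr).
$$

Set $F=\int_0^\infty(N_t-m(\lambda))\,dt$. Then $|D_xF|\le1/(1-\theta)$. Integrating the backward equation $\partial_tN_t=\mathcal LN_t$ gives $\mathcal LF=m(\lambda)-|X|$.

The death part $\mathcal L_-$ of the generator satisfies $D_x\mathcal L_-=(\mathcal L_--1)D_x$. For the birth part, any function $\varphi$ satisfies

$$
D_x\bigl[\ell(\cdot,y)\varphi\bigr]=\ell(\cdot,y)\bigl[(1-g(x,y))D_x\varphi-g(x,y)\varphi\bigr]. \tag{6}
$$

Apply $D_U$ to $\mathcal LF=m(\lambda)-|X|$, using both identities $k$ times, starting from $\varphi=D_yF$. The death part and the birth term with no factor $-g$ together give $(\mathcal L^U-k)D_UF$. The remaining terms form the sum in (5). ∎

We also use a consequence of Dynkin's formula. If $k>0$ and both $\varphi$ and $\chi=(k-\mathcal L^U)\varphi$ are bounded, then

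$$
\varphi(X)=k^{-1}\,\mathbb E\,\chi(X^U_T). \tag{7}
$$

Here $X^U$ is the pinned process started from $X$, and $T$ is an independent exponential time of rate $k$.

*Proof of Theorem 1.* Fix $\lambda<1/v$ and put $b(X,x)=D_xF(X)$. The equation $-\mathcal LF=|X|-m(\lambda)$ says exactly that $b$ solves (2). By (5) and (7) with $k=1$,

$$
b=1-Kb,\qquad\text{where}\quad Kb(X,x)=\lambda\,\mathbb E\int g(x,y)\,\ell(X^x_T,y)\,b(X^x_T,y)\,\nu(dy).
$$

The kernel $K$ is positive and has mass at most $\theta<1$. It describes one successful pass through Steps 2–4, so $K^j1=\mathbb P(J\ge j)$. Since $b$ is bounded,

$$
b=\sum_{j\ge0}(-1)^jK^j1=\mathbb P(J\text{ is even})=a_\lambda.
$$

Lemma 1 completes the proof. ∎

For later use, note that $1-\theta\le\mathbb P(J=0)\le a_\lambda\le1$.

### A.2 Proof of Proposition 1

(a) Fix $r<1/4$ and put $w=\gamma r^d$. Let $R=r$ with probability $\delta$, and $R=\delta$ otherwise. As $\delta\to0$, we have $v\to w$.

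For fixed $\lambda$, the underlying Poisson process has no overlap with probability tending to one. It has two or more large spheres with probability $O(\delta^2)$. It has exactly one large sphere and no overlap with probability $\delta(\lambda e^{-\lambda w}+o(1))$. Hence

$$
\mu_\lambda(\text{some sphere is large})=\delta\bigl(\lambda e^{-\lambda w}+o(1)\bigr).
$$

This event is increasing, while $\lambda e^{-\lambda w}$ strictly decreases for $\lambda>1/w$. Choose $1/w<\lambda<\lambda'<c/w$, and then take $\delta$ small.

(b) Let $\nu$ be counting measure on the vertices, and let $g$ indicate equality or adjacency. Neither Lemma 1 nor the algebra behind (5) needs $\nu$ to be normalized. The birth-and-death chain on independent sets is finite and irreducible, so $\mathcal LF=m(\lambda)-|X|$ has a solution.

Put $b(X,x)=D_xF(X)$ whenever $X+x$ is an independent set. For these pairs, (5) with $k=1$ involves only independent sets. Moving the term $y=x$ to the left gives

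$$
(1+\lambda-\mathcal L^x)\,b(X,x)=1-\lambda\sum_{y\sim x}\ell(X,y)\,b(X,y).
$$

By (7), $\tilde b=(1+\lambda)b$ satisfies $\tilde b=1-\tilde K\tilde b$, where $\tilde K$ is positive and has mass at most $\Delta\lambda/(1+\lambda)$. This mass is below one when $\lambda<1/(\Delta-1)$. The alternating series then gives $0\le\tilde b\le1$, and Lemma 1 applies.

On $K_{1,\Delta}$, the centre is occupied with probability $\lambda/(\lambda+(1+\lambda)^\Delta)$. This strictly decreases for $\lambda>1/(\Delta-1)$. ∎

### A.3 Proof of Proposition 2

Consider an arrival $x_0$ at time $s\le\lambda$, and put $\theta=sv$. The draws in Step 3 and the exponential times in Step 2 do not depend on $X$. We may therefore first generate the whole path $x_1,x_2,\dots$ of proposed replacements, until a draw fails, together with their times $\tau_1<\tau_2<\cdots$. Its expected length is at most $\theta/(1-\theta)$.

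To find $J$, it remains to decide which $x_j$ are blocked at their times $\tau_j$. Realize the auxiliary process by Poisson arrivals of intensity $s\,\nu(dy)\,dt$ with exponential lifetimes, and give the spheres of $X$ exponential lifetimes too. The *parents* of a sphere at time $t$ are the earlier auxiliary arrivals that overlap it and whose lifetimes cover $t$. Iterate this at the parents' arrival times to obtain the ancestors of $(x_j,\tau_j)$.

Whether $x_j$ is blocked is determined by its ancestors, the path, and the lifetimes of the spheres of $X$. Each sphere has a Poisson number of parents with mean at most $\theta$. Generate parents only when needed, discarding those that fall in a region already explored. The number of spheres generated for $x_j$, including $x_j$, is then dominated by the total size of a branching process of mean $\theta$. Its expectation is at most $1/(1-\theta)$.

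One arrival thus costs at most $1+\theta/(1-\theta)^2\le(1-\theta)^{-2}$ spheres in expectation. Finally, $\int_0^\lambda(1-sv)^{-2}\,ds=\lambda/(1-\lambda v)$. ∎

### A.4 Proof of Theorem 2

The case $n=0$ is trivial, so let $n\ge1$. It suffices to find $b(X,x)\ge0$, defined for $|X|=n$, such that

$$
\sum_{x\in Y}b(Y-x,x)=n+1\quad\text{whenever }|Y|=n+1, \tag{8}
$$

and such that $\int\ell(X,x)b(X,x)\,\nu(dx)$ is a positive constant. Indeed, add to $X\sim\mu^{(n)}$ a point with density proportional to $\ell(X,x)b(X,x)$. The result $Y$ has density proportional to $\psi(Y)\sum_{x\in Y}b(Y-x,x)$, so its law is $\mu^{(n+1)}$.

The next lemma repairs an approximate solution.

**Lemma 3.** *Let $2nv<1$, and let $b_0$ be a bounded solution of (8) with $\inf b_0>0$. Suppose that $h(X)=\int\ell(X,x)b_0(X,x)\,\nu(dx)$ changes by at most $M$ when one point of $X$ is replaced. If $\inf b_0\ge nM/(1-2nv)$, then $\mu^{(n)}\preceq\mu^{(n+1)}$.*

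*Proof.* Consider the chain on $n$ points with generator

$$
\mathcal M\varphi(X)=\sum_{y\in X}\int\ell(X,x)\bigl[\varphi(X-y+x)-\varphi(X)\bigr]\nu(dx).
$$

It is reversible for $\mu^{(n)}$, because $\psi(X)\ell(X,x)=\psi(X+x)$.

Take two labelled configurations that differ in $k$ coordinates. Their jump measures $\ell(X,\cdot)\nu$ and $\ell(X',\cdot)\nu$ have a common part of mass at least $1-(n+k)v$. Each remainder has mass at most $kv$. In every coordinate, use identical jumps for the common part, and pair the remaining jumps so that they occur at total rate at most $kv$. The drift of $k$ is then at most

$$
-k\bigl(1-(n+k)v\bigr)+(n-k)kv=-k(1-2nv).
$$

Let $\bar h=\mathbb E_{\mu^{(n)}}h>0$ and $\varphi=\int_0^\infty(e^{t\mathcal M}h-\bar h)\,dt$. Then $\mathcal M\varphi=\bar h-h$, and replacing one point changes $\varphi$ by at most $M/(1-2nv)$. Define

$$
b(X,x)=b_0(X,x)+\sum_{y\in X}\bigl[\varphi(X-y+x)-\varphi(X)\bigr].
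$$

By hypothesis, $b\ge0$. The added term contributes $\sum_{x\ne y}[\varphi(Y-y)-\varphi(Y-x)]=0$ to (8). Also $\int\ell\, b\,d\nu=h+\mathcal M\varphi=\bar h$. ∎

**Part (a):** Take $b_0\equiv1$. Then $M=v$ is admissible, and the hypothesis of Lemma 3 becomes $3nv\le1$.

**Part (b):** We build $b_0$ from the parity rule, for which $M$ is smaller by a factor of order $1/n$. Assume $v\le\varepsilon$, so that $(n+1)v\le1/2$. Below, $C$ denotes constants that depend only on $\varepsilon$.

By (1) and continuity, some $\lambda\in[n,\,n/(1-nv)]$ has $m(\lambda)=n$. Then $\theta=\lambda v\le1-2\varepsilon$. Let $a(X,x)=D_xF(X)$ be the parity rule at this $\lambda$, and put

$$
H(X)=\int\ell(X,y)\,a(X,y)\,\nu(dy).
$$

Since $2\varepsilon\le a\le1$, we have $\varepsilon\le H(X)\le1$ for $|X|\le n+1$. For $|Y|=n+1$, equation (2) reads $\sum_{x\in Y}a(Y-x,x)=1+\lambda H(Y)$, and this sum is at most $n+1$. Therefore

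$$
b_0(X,x)=\frac{(n+1)\,a(X,x)}{1+\lambda H(X+x)}
$$

solves (8), and $b_0\ge a\ge2\varepsilon$.

We next bound the differences of $H$. Let $\Phi(U)=\sup_X|D_UF(X)|$. This function is symmetric and universally measurable, and it is at most $2^{k-1}$ on lists of length $k$. Put

$$
M_k=\sup_{x_1}\int\Phi(x_1,\dots,x_k)\,\nu(dx_2)\cdots\nu(dx_k),
$$

so that $M_1\le1$ and every $M_k$ is finite. For $k\ge2$, (5) and (7) give

$$
k\,\Phi(U)\le\lambda\sum_{\emptyset\ne W\subseteq U}\int\prod_{x\in W}g(x,y)\;\Phi\bigl((U\setminus W)+y\bigr)\,\nu(dy).
$$

Integrate over $x_2,\dots,x_k$. A term with $|W|=j$ contributes at most $\lambda v^jM_{k-j+1}$, whether or not $x_1\in W$. The terms with $j=1$ add up to at most $k\theta M_k$. Hence

$$
2(1-\theta)M_2\le\lambda v^2,\qquad 3(1-\theta)M_3\le\lambda\,(3v^2M_2+v^3),
$$

and so $M_2\le Cv$ and $M_3\le Cv^2$.

By (6), the function $\chi_y(X)=\ell(X,y)a(X,y)$ satisfies

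$$
|D_{x'}\chi_y|\le g(x',y)+\Phi(x',y),
$$

$$
|D_xD_{x'}\chi_y|\le g(x,y)g(x',y)+g(x,y)\Phi(x',y)+g(x',y)\Phi(x,y)+\Phi(x,x',y).
$$

It follows that, uniformly in $X$ and $x'$,

$$
|D_{x'}H|\le\int|D_{x'}\chi_y|\,\nu(dy)\le Cv,\qquad \int|D_xD_{x'}H|\,\nu(dx)\le Cv^2. \tag{9}
$$

Finally, a direct rearrangement gives

$$
h(X)=\frac{n+1}{\lambda}\Bigl(1-\frac{Q(X)}{\lambda}\Bigr),\qquad Q(X)=\int\chi_x(X)\cdot\bigl(1+\lambda D_xH(X)\bigr)\cdot\frac1{H(X)}\cdot\frac1{\lambda^{-1}+H(X+x)}\;\nu(dx).
$$

For $|X|\le n$, each of the four factors is bounded by $C$. For $|X|=n-1$, (9) shows that adding a point $x'$ changes each factor by at most $Cv$ in $L^1(\nu(dx))$. Thus $|D_{x'}Q(X)|\le Cv$. Since $\lambda\ge n$, we may take $M=Cv/n$ in Lemma 3. Its hypothesis then holds as soon as $Cv/(2\varepsilon)\le2\varepsilon$.

**Part (c):** Let $G=\{1,\dots,k\}\cup\{\mathsf a,\mathsf b\}$. Give $\mathsf b$ mass $\delta$, and every other point mass $\alpha=(1-\delta)/(k+1)$. Set $g(i,i)=1$ for $i\le k$, set $g(\mathsf a,\mathsf b)=g(\mathsf b,\mathsf a)=1$, and let $g=0$ otherwise. For small $\delta$ we have $v=\alpha$. For $n\le k$,

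$$
\lim_{\delta\to0}\frac{\alpha}{\delta}\,\mu^{(n)}(\mathsf b\in X)=\binom{k}{n-1}\Big/\sum_{j=0}^n\frac1{j!}\binom{k}{n-j}.
$$

Let $k\to\infty$ with $n/k\to\beta\in(0,1)$. By dominated convergence, the right side tends to $te^{-t}$, where $t=\beta/(1-\beta)$. This strictly decreases for $\beta>1/2$.

So for large $k$ and small $\delta$, there are $n<n'\le c/v$ such that the increasing event $\{\mathsf b\in X\}$ is less likely under $\mu^{(n')}$ than under $\mu^{(n)}$. One of the steps from $n$ to $n'$ must fail. ∎

### A.5 Proof of Proposition 3

Let $Z_S$ be the partition function of the region left free by $S$. The $|S|$-point correlation function of $\mu_\lambda$ at $S$ is $\lambda^{|S|}Z_S(\lambda)/Z(\lambda)$. Domination orders correlation functions almost everywhere. They are continuous near $S$, so they are ordered at $S$:

$$
\log\frac{Z(\lambda')}{Z(\lambda)}\le|S|\log\frac{\lambda'}{\lambda}+\log\frac{Z_S(\lambda')}{Z_S(\lambda)}.
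$$

Since $\log Z$ is convex in $\log\lambda$, the left side is at least $m(\lambda)\log(\lambda'/\lambda)$. Since $(\log Z_S)'\le A(S)$, the last term is at most $(\lambda'-\lambda)A(S)\le\lambda'A(S)\log(\lambda'/\lambda)$. This proves (3).

For $d=1,2,3$, take the integer, hexagonal or body-centred cubic lattice, scaled to have covering radius $2r$. Its minimum distance exceeds $2r$, and its covering density is $2^d\phi_d$ [3]. Keep the lattice points in $(r,1-r)^d$. Then add points at distance greater than $2r$ from all previous ones for as long as possible. These lie within $O(r)$ of the boundary of the cube, so there are $O(r^{1-d})$ of them. The resulting $S$ has $A(S)=0$ and $\gamma r^d|S|=\phi_d+O(r)$.

For the last claim, let $d=2$ and let $\lambda\uparrow\lambda'=\Lambda$ in (3). For small $r$ we have just shown that $\pi r^2m(\Lambda)\le0.31$. We first bound $\Lambda r^2$. Take a square grid of $n_1=\lfloor1/(3r)\rfloor^2$ centres and let each move within distance $r/2$. This gives $Z(\Lambda)\ge(\Lambda\pi r^2/4)^{n_1}$. If $\Lambda\ge r^{-2}$, convexity gives

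$$
\log Z(\Lambda)\le r^{-2}+m(\Lambda)\log(\Lambda r^2).
$$

Because $\pi r^2n_1\to\pi/9>0.34$, the two bounds force $\Lambda r^2\le C$ for an absolute constant $C$.

Now let $S$ consist of the points in $(r,1-r)^2$ of the hexagonal lattice above, dilated by $1+\delta$. Away from the boundary, each lattice triangle contains a free region of diameter $O(\delta r)$. Hence $A(S)=O(\delta^2+r)$, and (3) gives

$$
\pi r^2m(\Lambda)\le\phi_2(1+\delta)^{-2}+O(\delta^2+r).
$$

A small fixed $\delta$ completes the proof. ∎

### A.6 Proofs of Theorems 3 and 4

All functions in this subsection vanish on $(-\infty,0)$, and $*$ denotes convolution. Both theorems rest on the following positivity statement.

**Lemma 4.** *Let $0<p\le q$ and $\alpha(t)=qe^{pt}I(0\le t\le1)$. Let $V$ be the locally bounded solution of $V+\alpha*V=1$ on $[0,\infty)$.*

*(a) If $p<q$ and $pe^{-p}\le qe^{-q}$, then $0\le V\le1$.*

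*(b) If $p=q<1$, then $1-p\le V\le1$ and $|V(t)-e^{-p}|\le p\,\kappa^{\lfloor t/2\rfloor}$ for $t\ge0$, where $\kappa=1-(1-p)e^p<1$.*

*Proof.* Put $\beta(t)=qe^{(p-q)t}I(0\le t\le1)$. On $[0,1]$ we have $\alpha*\beta=qe^{pt}(1-e^{-qt})=\alpha-\beta$. Therefore

$$
\alpha*\beta=\alpha-\beta+\omega,
$$

where $\omega\ge0$ is supported on $[1,2]$. Convolving the equation for $V$ with $\beta$ gives $\alpha*V+\omega*V=\beta*1$. Hence

$$
V=1-\beta*1+\omega*V. \tag{10}
$$

If $\int\beta\le1$, induction over unit intervals in (10) gives $V\ge1-\int\beta\ge0$. The original equation then gives $V\le1$.

For $p<q$, we have $\int\beta=q(1-e^{p-q})/(q-p)$. This is at most one exactly when $pe^{-p}\le qe^{-q}$, which proves (a).

For $p=q$, we have $\int\beta=p$ and $\int\alpha=e^p-1$, so $\int\omega=\kappa$. Both $V$ and $e^{-p}$ lie in $[1-p,1]$, so $|V-e^{-p}|\le p$ on $[0,\infty)$. For $t\ge2$, (10) becomes

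$$
V(t)-e^{-p}=\int_1^2\omega(s)\bigl(V(t-s)-e^{-p}\bigr)\,ds.
$$

Iterating this proves (b). ∎

*Proof of Theorem 3.*

**Necessity:** Comparing densities gives $p<q$. Next take $n+1$ points with successive spacings $t_1,\dots,t_n\in(1,2)$. No rod fits between them, so the correlation function of $\mathsf T_p$ there is $\frac{p}{1+p}\prod_if_p(t_i)$. Domination orders these continuous functions. Letting every $t_i\uparrow2$ gives

$$
\frac{p}{1+p}\,(pe^{-p})^n\le\frac{q}{1+q}\,(qe^{-q})^n.
$$

Letting $n\to\infty$ gives $pe^{-p}\le qe^{-q}$.

**Sufficiency:** Put $\varphi(t)=(q-p)e^{-p(t-1)}V(t-1)$, which is non-negative by Lemma 4(a). The equation for $V$ gives its Laplace transform:

$$
\hat\varphi(s)=\frac{(q-p)\,s\,e^{-s}}{(p+s)(q+s-qe^{-s})}.
$$

Since $\hat f_p(s)=pe^{-s}/(p+s)$, we get $\hat\varphi\,(1-\hat f_q)=\hat f_q-\hat f_p$. That is,

$$
f_p+\varphi=f_q+\varphi*f_q. \tag{11}
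$$

Start a renewal process with spacing density $f_q$ from a retained point at $0$. Going from left to right, retain each point with probability $f_p(t)/(f_p(t)+\varphi(t))$, where $t\ge1$ is its distance from the last retained point. Let $\sigma(t)$ be the intensity of points at $t$ with no retained point in $(0,t)$. Conditioning on the preceding point gives

$$
\sigma=f_q+\Bigl(\sigma\,\frac{\varphi}{f_p+\varphi}\Bigr)*f_q.
$$

This determines $\sigma$ on successive unit intervals, so $\sigma=f_p+\varphi$ by (11). The next retained point therefore has density $f_p$. The construction restarts there, so the retained points form a renewal process with spacing density $f_p$.

Now move the starting point to $-\infty$. By the renewal theorem, the two processes converge in law to $\mathsf T_p$ and $\mathsf T_q$. The space of subsets of $\mathbb R$ with spacings at least one is vaguely compact, and inclusion is a closed relation on it. Any subsequential limit of the joint laws is the required coupling. ∎

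*Proof of Theorem 4.* A non-empty packing has empty gaps $t_i$ with $\sum_i(1+t_i)=L$. For the gap rule, (4) shows that the left side of (2) equals

$$
\sum_i\Bigl[u(t_i)-z\int_0^{(t_i-1)^+}u(s)\,ds\Bigr]=\sum_i\bigl[1-\rho_L(1+t_i)\bigr]=|X|-m(zL).
$$

Both sides of (2) have mean zero under $\mu_{zL}$; for the left side this follows from $\psi(X+x)=\psi(X)\ell(X,x)$. The empty packing has positive probability, so (2) holds there as well. This gives

$$
z\,u(L-1)=\rho_L. \tag{12}
$$

It remains to show that $0\le u\le1$ on $[0,L-1]$. Write $z=pe^p$ and $z_0=p_0e^{p_0}$, so that $p\le p_0<1$. Put $\rho=p/(1+p)$, and let $V$ be as in Lemma 4(b). Differentiating its equation gives $V'(t)=-p+zV(t-1)$, with $V(0)=1$. Hence $V/(1+p)$ solves (4) with $\rho$ in place of $\rho_L$. By linearity,

$$
u=\frac{V}{1+p}-(\rho_L-\rho)\,y,\qquad\text{where}\quad y(t)=1+t+z\int_0^{(t-1)^+}y(s)\,ds.
$$

The function $y$ is positive and increasing. Substituting into (12) gives

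$$
(\rho_L-\rho)\bigl(1+z\,y(L-1)\bigr)=\frac{z}{1+p}\bigl(V(L-1)-e^{-p}\bigr).
$$

Put $\delta=p\,\kappa^{\lfloor(L-1)/2\rfloor}$. By Lemma 4(b), $|\rho_L-\rho|\,y\le\delta/(1+p)$ on $[0,L-1]$, and so

$$
\frac{1-p-\delta}{1+p}\le u\le\frac{1+\delta}{1+p}\le1.
$$

The constant $\kappa$ increases with $p$. Thus $\delta\le1-p_0$ for all $p\le p_0$ once $L$ is large, and Lemma 1 proves the first assertion.

Finally, let $z>e$, so that $p>1$. The functions $L^{-1}\log Z(zL)$ are convex in $\log z$ and converge to the pressure $p$ [14]. Their derivatives therefore converge, which gives $\rho_L\to p/(1+p)>1/2$. On the other hand, $\lceil L/2\rceil$ equally spaced rods form a packing $S$ with $A(S)=0$. For large $L$ this violates (3) for every $z'>z$. ∎
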